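\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Mo}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Conditional Quadratic Barrier for Multilevel Dictionary Learning, and When Wider Levels Break It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multilevel dictionary is learned by clustering the data around lines and repeating the procedure on the residuals. If every clustering step is solved exactly, $O(s)$ levels match, up to any fixed additive error, every dictionary of $K$ atoms whose codes have $\ell_1$ norm at most $\sqrt s$. For arbitrary data with norm-bounded $s$-sparse codes, the published polynomial-time guarantee has sparsity of order $s^2$. This paper shows that whether the square can be avoided depends on the size of the learned dictionary. Under the bipartite planted clique hypothesis, for every $\gamma\in(0,1)$, no polynomial-time learner with $K^{2-\gamma}$ atoms and norm-bounded codes attains sparsity $s^{2-\gamma}$. This holds for nearly noiseless data, with $s$ a small power of $K$. In contrast, whenever $K$ is at most a fixed power of $s$, a deterministic polynomial-time algorithm needs only $O(s^{8/7+\delta})$ levels of polynomial width, for any fixed $\delta>0$ and all data in the unit ball. Its atom selection step approximates the $2\to q$ norm in dimension $M$ within a factor $M^{1/16}$, for every fixed even $q$. The polynomials have very large degree, and it remains open whether $8/7$ can be lowered to $1$.
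\end{abstract}

\section{Introduction}

\subsection{Dictionary Learning for Sparse Representations}
\IEEEPARstart{S}{parse} models describe each signal by a few atoms of a dictionary that is fitted to training data \cite{OF,KSVD}. Throughout this paper, the training vectors $y_1,\ldots,y_T$ lie in the unit ball of $\R^M$, atoms are unit vectors, and $\|\cdot\|$ is the Euclidean norm. The error of a dictionary $\Psi$ at budget $s\ge1$ is
\begin{equation}
\Err(\Psi,s)=\frac1T\sum_{i=1}^T\ \min_{\|a\|_1\le\sqrt s}\|y_i-\Psi a\|^2 .
\label{eq:err}
\end{equation}
We call a code $a$ for a vector $y$ \emph{norm-bounded} if $\|a\|\le\|y\|$. Every norm-bounded code with at most $s$ nonzero entries is feasible in (\ref{eq:err}), so the budget plays the role of sparsity. Let $\Err^*(K,s)$ be the least value of $\Err(\Psi,s)$ over dictionaries with $K$ atoms. The task is to reach error $\Err^*(K,s)+\epsilon$ with as few nonzero coefficients as possible. We assume neither incoherence nor a probabilistic model for the data.

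\subsection{Multilevel Learning}
Thiagarajan, Natesan Ramamurthy and Spanias \cite{TRS} proposed multilevel dictionary (MLD) learning as an efficient method with provable properties. Each level applies K-hyperline clustering \cite{He} to the current residuals. A signal is encoded by choosing the most correlated atom in each level. Thus $L$ levels produce a norm-bounded $L$-sparse code.

The analysis in \cite{TRS} concerns stability and generalization, and it treats each clustering step as an exact empirical risk minimization. The iterative procedure used in practice has no such guarantee. The distinction matters. With exact steps and a small change to the encoder, $O(s/\epsilon^2)$ levels of $K$ atoms achieve error $\Err^*(K,s)+\epsilon$ (Section~\ref{sec:conv}). We ask how many levels are needed when every level must be computed in polynomial time.

\subsection{Computational Guarantees in Learning}
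Exact dictionary learning is NP-hard \cite{Till}. Efficient recovery algorithms assume a well-behaved dictionary, random codes, or both \cite{SWW,AGM,BKS}. Hazan and Ma \cite{HM} avoid generative assumptions by using a convex program as the decoder, so their output is not a dictionary.

The closest work is that of Bhaskara and Tai \cite{BT}. For arbitrary data, they compete with $K$ atoms and norm-bounded $s$-sparse codes using $O(Ks^2/\epsilon^5)$ atoms and sparsity $O(s^2/\epsilon^4)$. The square arises because residuals are used as atoms: two vectors with correlation $s^{-1/2}$ to a common atom may have correlation only $s^{-1}$ with each other. They ask whether this selection step can be improved, and they relate it to the $2\to q$ norm of the data matrix.

That norm is studied in \cite{BBH}. The elementary polynomial-time approximation factor for it is $M^{1/4}$. Hopkins and Tiegel \cite{HT} improved this by polynomial factors, reaching $M^{1/8}$ for $q=4$.

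\subsection{Contributions}
The first result is unconditional (Theorem~\ref{thm:upper}). For each fixed even $q\ge4$, a deterministic polynomial-time algorithm reaches error $\Err^*(K,s)+\epsilon$ with
\[
L=O\big(\epsilon^{-4}s^{8/7}K^{16/(7q)}\big)
\]
levels. The width of each level is polynomial in $K$, $s$ and $1/\epsilon$, and is independent of $M$ and $T$. If $K\le s^C$ for a constant $C$, a large enough $q$ gives $L=O(\epsilon^{-4}s^{8/7+\delta})$. No improvement over $s^2$ is claimed when $K$ is superpolynomial in $s$. The main step is an $M^{1/16}$-approximation of the $2\to q$ norm for every fixed even $q$ (Theorem~\ref{thm:select}).

The second result shows that much wider dictionaries are necessary for any such improvement (Theorem~\ref{thm:lower}). Under the bipartite planted clique hypothesis, a polynomial-time learner with $K^{2-\gamma}$ atoms and budget $s^{2-\gamma}$ cannot guarantee error $1/2$, even if the optimal error is arbitrarily small. The hard instances have $K$ polynomial in $s$, so both results apply to them. In this regime, and for norm-bounded codes, the exponent $2$ of \cite{BT} is therefore conditionally optimal for dictionaries of subquadratic size. For dictionaries of polynomial size it is not optimal.

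The proofs draw on several known ideas. The reduction from dictionary learning to atom selection follows \cite{BT}, with a shrinkage step as in relaxed greedy algorithms \cite{BCDD}. Lemma~\ref{lem:tensor} is the classical tensorization argument \cite{Beck}, with a record of the vectors on which it is used. The grid averages in Section~\ref{sec:upper} are modeled on box norms and graph norms \cite{Gow,Hat,CL}. The lower bound follows the tradition of planted clique reductions \cite{BR}, and uses an entrywise transformation of the kind in \cite{MW,BBHu}.

\section{Background}
This section describes the two optimization problems behind a level, an inequality used in the analysis, and the hardness hypothesis. Running times count arithmetic operations on real numbers.

\subsection{K-hyperline Clustering and the $2\to q$ Norm}
Given residuals $r_1,\ldots,r_T$, K-hyperline clustering seeks $K$ atoms that maximize the captured energy
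\begin{equation}
\frac1T\sum_{i=1}^T\max_{j\le K}\ip{r_i}{\psi_j}^2 .
\label{eq:khl}
\end{equation}
An atom that is useful for a fraction $1/K$ of the data has little effect on the second moment, but it is visible in higher moments.

Fix an even $q\ge4$ and a list $Y$ of $T$ vectors in $\R^M$. A \emph{sample} $y$ is a uniformly random element of $Y$. Define
\[
\|v\|_Y=\big(\E\ip{y}{v}^q\big)^{1/q},\qquad
\alpha=\max_{\|v\|=1}\|v\|_Y ,
\]
and $\rho=(\E\|y\|^q)^{1/q}$. The number $\alpha$ is the normalized $2\to q$ norm of $Y$. For an $n$-linear form $H$ on $\R^M$, write $\|H\|_F$ for the Euclidean norm of its coefficients. Write $\|H\|_q$ for the $L_q$ norm of $H$ evaluated at $n$ independent samples.

We use Finner's generalization of H\"older's inequality \cite{Fin}. Suppose $F_1,\ldots,F_n$ are functions of independent random variables, and each variable is an argument of at most $q$ of the functions. Then
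\begin{equation}
\E\prod_j|F_j|\le\prod_j\big(\E|F_j|^q\big)^{1/q}.
\label{eq:finner}
\end{equation}

\subsection{Planted Bicliques}
In the \emph{null} case, an $m\times T$ matrix has independent uniform entries in $\{0,1\}$. In the \emph{planted} case, $k$ rows and $\ell$ columns of such a matrix are chosen uniformly, and the entries where they meet are set to $1$. The following is a form of the bipartite planted clique conjecture \cite{BB}. It is used only in Section~\ref{sec:lower}.

\begin{hypothesis}
\label{hyp}
Let $m$ and $T$ be polynomially related, and let $k\le m^{1/2-c}$ and $\ell\le T^{1/2-c}$ for a constant $c>0$. Then no randomized polynomial-time test has acceptance probabilities in the two cases that differ by a positive constant for all large $m$.
\end{hypothesis}

We need the unbalanced case $T\gg m$. We do not claim that it follows from the ordinary planted clique conjecture.

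\section{Multilevel Dictionary Learning}

\subsection{Algorithm}
For each training vector $y$ we maintain an approximation $f$, initially zero, and the residual $r=y-f$. A \emph{pursuit step} with the sub-dictionary $\Psi_l$ has two parts.
\begin{enumerate}
\item Choose $\psi\in\Psi_l$ maximizing $|\ip{r}{\psi}|$, and set $f'=f+\ip{r}{\psi}\psi$.
\item Replace $f$ by $\lambda f'$, where $\lambda\in[0,1]$ minimizes $\|y-\lambda f'\|$.
\end{enumerate}
An empty level is skipped. The first part is the multilevel pursuit of \cite{TRS}. The second part cannot increase $\|r\|$, and it ensures that $\ip{r}{f}\ge0$.

A step decreases $\|r\|^2$ by at least the square of the new coefficient, and later steps only shrink that coefficient. Hence $\|r\|\le1$ at all times, and the code after $L$ levels is norm-bounded and $L$-sparse.

Table~\ref{tab:alg} gives the learning algorithm. For $0<\epsilon<1$, its parameters are
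\begin{equation}
b=\left[\frac{\epsilon}{4\sqrt s}\Big(\frac{\epsilon}{4K}\Big)^{1/q}\right]^{8/7},
\qquad L=\left\lceil\frac{16}{\epsilon b^2}\right\rceil .
\label{eq:param}
\end{equation}
The procedure \textsc{Select} is defined in Section~\ref{sec:select}.

\begin{table}[t]
\caption{Multilevel learning with wide levels.}
\label{tab:alg}
\centering
\begin{tabular}{|l|}
\hline
\textbf{Input:} $y_1,\ldots,y_T$ and $K,s,\epsilon,q$.\\
\textbf{Output:} sub-dictionaries $\Psi_1,\ldots,\Psi_L$ and codes.\\[3pt]
Set $f_i=0$ and $r_i=y_i$ for all $i$.\\
\textbf{for} $l=1,\ldots,L$\\
\quad Set $U=\{1,\ldots,T\}$ and $\Psi_l=\emptyset$.\\
\quad \textbf{loop}\\
\qquad Let $Y$ have entries $r_i$ for $i\in U$ and $0$ for $i\notin U$.\\
\qquad Set $u=\textsc{Select}(Y)$. If $\|u\|_Y<b$, leave the loop.\\
\qquad Add $u$ to $\Psi_l$.\\
\qquad Delete from $U$ every $i$ with $|\ip{r_i}{u}|\ge b/2$.\\
\quad \textbf{end}\\
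\quad Apply a pursuit step with $\Psi_l$ to every training vector.\\
\textbf{end}\\
\hline
\end{tabular}
\end{table}

\subsection{Convergence}
\label{sec:conv}
Fix a dictionary $D=[d_1\cdots d_K]$ and codes $a_i$ that attain $\Err^*(K,s)$. At the start of a level, define the \emph{excess} of vector $i$ by
\[
\Delta_i=\|r_i\|^2-\|y_i-Da_i\|^2\le1 .
\]

\begin{lemma}
\label{lem:excess}
For every $i$, $\max_j|\ip{r_i}{d_j}|\ge\Delta_i/(2\sqrt s)$.
\end{lemma}
\begin{proof}
Since $\ip{r_i}{f_i}\ge0$,
\begin{align*}
\|r_i\|^2&\le\ip{r_i}{y_i-Da_i}+\ip{r_i}{Da_i}\\
&\le\tfrac12\|r_i\|^2+\tfrac12\|y_i-Da_i\|^2+\sqrt s\max_j|\ip{r_i}{d_j}| .
\end{align*}
Rearranging gives the claim.
\end{proof}

Suppose the average excess exceeds $\epsilon$. By the lemma and Jensen's inequality, $D$ has value at least $\epsilon^2/(4s)$ in (\ref{eq:khl}). An exact clustering step therefore reduces the error by at least this amount. It follows that $\lceil4s/\epsilon^2\rceil$ exact levels reach error $\Err^*(K,s)+\epsilon$. This is the benchmark for the next two sections.

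\section{Learning in Polynomial Time}
\label{sec:upper}
The analysis has three steps. We first list polynomially many candidate atoms (Section~\ref{sec:select}). We then bound one average of the data from below by the best atom and from above by the best candidate (Section~\ref{sec:grid}). Finally, we pass from a single atom to the whole dictionary (Section~\ref{sec:whole}).

\subsection{Atom Selection}
\label{sec:select}
A \emph{fiber} of an $n$-linear form $H$ is a vector representing a linear functional
\[
H(v_1,\ldots,v_{j-1},\ \cdot\ ,e_{a_{j+1}},\ldots,e_{a_n}),
\]
where $1\le j\le n$, the vectors $v_1,\ldots,v_{j-1}$ belong to $Y$, and the $e_a$ are standard basis vectors. There are at most $n(T+M)^{n-1}$ fibers.

\begin{lemma}
\label{lem:tensor}
If $\|v\|_Y\le\beta\|v\|$ for every fiber $v$ of $H$, then $\|H\|_q\le\beta^n\|H\|_F$.
\end{lemma}
\begin{proof}
The case $n=1$ is the hypothesis. For $n>1$, put $H_a=H(\cdot,\ldots,\cdot,e_a)$. Every fiber of $H_a$ is a fiber of $H$.

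Condition on the first $n-1$ samples. The functional that remains is a fiber with coordinates $H_a$. Its $q$th moment is at most $\beta^q(\sum_aH_a^2)^{q/2}$. Averaging and applying the triangle inequality in $L_{q/2}$ gives
\[
\|H\|_q^2\le\beta^2\sum_a\|H_a\|_q^2\le\beta^{2n}\sum_a\|H_a\|_F^2 ,
\]
where the second inequality is the induction hypothesis. The last sum equals $\|H\|_F^2$.
\end{proof}

The forms to which we apply the lemma are built from the symmetric moment form
\[
\Mo(v_1,\ldots,v_q)=\E\prod_{j=1}^q\ip{y}{v_j}.
\]
For $0\le t\le q$, consider the grid
\[
B_t=\{1,\ldots,q\}^t\times\{1,2\}^{q-t}.
\]
A \emph{line in direction $j$} is a maximal set of grid points that differ only in coordinate $j$. Let $\lambda_j(x)$ be the line in direction $j$ through $x$.

Attach independent random vectors $v_\lambda$ to the lines. Lines in directions $1,\ldots,t$ receive samples from $Y$. Lines in the other directions receive standard Gaussian vectors. Define
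\begin{equation}
Z_t=\E\prod_{x\in B_t}\Mo\big(v_{\lambda_1(x)},\ldots,v_{\lambda_q(x)}\big).
\label{eq:Z}
\end{equation}
Each Gaussian vector occurs linearly in exactly two factors. Averaging over it simply contracts a pair of tensor indices.

For $1\le t\le q$, let $S_t$ be the slice of $B_t$ on which coordinate $t$ equals $1$. It has $n_t=q^{t-1}2^{q-t}$ points. Define an $n_t$-linear form in the variables $(w_x)_{x\in S_t}$ by
\[
G_t(w)=\E\prod_{x\in S_t}\Mo\big(v_{\lambda_1(x)},\ldots,w_x,\ldots,v_{\lambda_q(x)}\big),
\]
where $w_x$ replaces the argument in position $t$.

The \emph{candidates} are the elements of $Y$, the standard basis vectors, and all fibers of $\Mo,G_1,\ldots,G_q$. The procedure \textsc{Select} normalizes the nonzero candidates and returns one, $u$, with the largest value of $\|u\|_Y$. Write $\beta=\|u\|_Y$. Then Lemma~\ref{lem:tensor} applies to $\Mo$ and to every $G_t$ with this $\beta$.

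Each of these forms has at most $q^{q-1}$ arguments. Each of its coefficients is a sum over $O(q^q)$ indices, with ranges $T$ or $M$. Hence \textsc{Select} is deterministic and takes $(T+M)^{O(q^q)}$ operations.

\subsection{Bounds on the Grid Averages}
\label{sec:grid}
The first lemma replaces the samples by Gaussian vectors, one direction at a time.

\begin{lemma}
\label{lem:chain}
Every $Z_t$ is nonnegative. The normalized values $z_t=Z_t^{1/|B_t|}$ satisfy $z_t\le\beta z_{t-1}$ for $1\le t\le q$.
\end{lemma}
\begin{proof}
In $B_t$, condition on the vectors attached to the lines in direction $t$. These are $n_t$ independent samples, indexed by $S_t$. Every other line lies within one of the $q$ slices obtained by fixing coordinate $t$. The slices are therefore conditionally independent, and each contributes the value of $G_t$ at those samples. Thus $Z_t=\|G_t\|_q^q$.

The grid $B_{t-1}$ has two slices of the same form, and its lines in direction $t$ carry Gaussian vectors. The same conditioning shows that $Z_{t-1}$ is the mean square of $G_t$ at independent Gaussian vectors. Thus $Z_{t-1}=\|G_t\|_F^2$.

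Since $|B_t|=qn_t$ and $|B_{t-1}|=2n_t$, Lemma~\ref{lem:tensor} gives
\[
z_t=\|G_t\|_q^{1/n_t}\le\beta\|G_t\|_F^{1/n_t}=\beta z_{t-1}.\qedhere
\]
\end{proof}

The grid $B_0$ is a cube and has no samples on its lines. Because the cube is bipartite, we can expose the samples inside half of its moment forms and use Lemma~\ref{lem:tensor} again.

\begin{lemma}
\label{lem:cube}
$z_0\le\beta^{3q/4}\rho^{q/4}$.
\end{lemma}
\begin{proof}
Call $x\in B_0$ odd or even according to its coordinate sum. Every line joins an odd point to an even point. For each odd $x$, write its factor in (\ref{eq:Z}) as $\E\prod_j\ip{y^{(x)}}{v_{\lambda_j(x)}}$, using independent samples $y^{(x)}$.

A standard Gaussian vector $g$ satisfies $\E_g[\ip{y}{g}g]=y$. Averaging over all the lines therefore yields
\[
Z_0=\E\prod_{x\text{ even}}\Mo\big(y^{(x')}:x'\text{ adjacent to }x\big).
\]
There are $2^{q-1}$ factors. Each is evaluated at $q$ independent samples, and each sample occurs in $q$ factors. By (\ref{eq:finner}) and Lemma~\ref{lem:tensor},
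\[
z_0\le\|\Mo\|_q^{1/2}\le\big(\beta^q\|\Mo\|_F\big)^{1/2}.
\]
Finally, let $y,y'$ be independent samples. The elements of $Y$ are candidates, so
\[
\|\Mo\|_F^2=\E\ip{y}{y'}^q\le\beta^q\,\E\|y'\|^q=(\beta\rho)^q .
\]
Substituting this bound proves the lemma.
\end{proof}

The factors in (\ref{eq:Z}) have both signs. The next lemma shows that the contribution of the best atom cannot be cancelled.

\begin{lemma}
\label{lem:plant}
$z_q\ge\alpha^{2q}$.
\end{lemma}
\begin{proof}
Assume $\alpha>0$, and let $\psi$ be a unit vector with $\|\psi\|_Y=\alpha$. The Lagrange condition at $\psi$ is $\E[\ip{y}{\psi}^{q-1}y]=\alpha^q\psi$. Put $h(y)=(\ip{y}{\psi}/\alpha)^{q-1}$. Then
\[
\E|h(y)|^{q/(q-1)}=1,\qquad \E[h(y)y]=\alpha\psi .
\]
Let $H$ be any $n$-linear form. Apply H\"older's inequality to $H$ at $n$ independent samples, multiplied by the product of their $h$ values. This gives
\begin{equation}
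\|H\|_q\ge\alpha^n|H(\psi,\ldots,\psi)| .
\label{eq:holder}
\end{equation}

Attach independent samples to the lines of $\{1,\ldots,q\}^t$, and put
\[
W_t=\E\prod_x\Mo\big(v_{\lambda_1(x)},\ldots,v_{\lambda_t(x)},\psi,\ldots,\psi\big).
\]
Then $W_0=\alpha^q$ and $W_q=Z_q$. Conditioning on direction $t$, as in Lemma~\ref{lem:chain}, gives $W_t=\|H_t\|_q^q$. Here $H_t$ is the $q^{t-1}$-linear form of one slice, and $H_t(\psi,\ldots,\psi)=W_{t-1}$. By (\ref{eq:holder}),
\[
W_t^{1/q^t}\ge\alpha\,W_{t-1}^{1/q^{t-1}} .
\]
Applying this for $t=1,\ldots,q$ proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:select}
Fix an even $q\ge4$. For every list $Y$ of vectors in $\R^M$, \textsc{Select} runs in deterministic polynomial time and returns a unit vector $u$ with
\[
\alpha^8\le\rho\,\|u\|_Y^7\qquad\text{and}\qquad\alpha\le M^{1/16}\|u\|_Y .
\]
In particular, $\|u\|_Y\ge\alpha^{8/7}$ when $Y$ lies in the unit ball.
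\end{theorem}
\begin{proof}
Lemmas~\ref{lem:chain}--\ref{lem:plant} give
\[
\alpha^{2q}\le z_q\le\beta^qz_0\le\beta^{7q/4}\rho^{q/4},
\]
which is the first inequality. The basis vectors are candidates, so the triangle inequality in $L_{q/2}$ gives $\rho^2\le\sum_a\|e_a\|_Y^2\le M\beta^2$. Hence $\alpha^8\le M^{1/2}\beta^8$.
\end{proof}

\subsection{Guarantee for the Whole Algorithm}
\label{sec:whole}

\begin{theorem}
\label{thm:upper}
Fix an even $q\ge4$. Let the training vectors lie in the unit ball, and let $K,s\ge1$ and $0<\epsilon<1$. The algorithm in Table~\ref{tab:alg} runs in time polynomial in $T,M,K,s,1/\epsilon$. It returns
\[
L=O\big(\epsilon^{-4}s^{8/7}K^{16/(7q)}\big)
\]
levels, each with at most $2(4K/\epsilon)^{8/7}(16s/\epsilon^2)^{4q/7}$ atoms. Its codes are norm-bounded and use at most one atom per level. Their mean squared error is at most $\Err^*(K,s)+\epsilon$.
\end{theorem}
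\begin{proof}
Suppose that adding $u$ deletes $pT$ indices from $U$. The residuals lie in the unit ball, so
\[
b^q\le\|u\|_Y^q\le(b/2)^q+p .
\]
Thus $p\ge b^q/2$, and a level has at most $2b^{-q}$ atoms. Together with (\ref{eq:param}), this gives the stated width, depth and running time.

Consider a level at whose start the average excess exceeds $\epsilon$. Since $\Delta_i\le1$, at least $\epsilon T/2$ indices have $\Delta_i\ge\epsilon/2$. Call them \emph{improvable}. By Lemma~\ref{lem:excess}, each improvable index has $|\ip{r_i}{d_j}|\ge\epsilon/(4\sqrt s)$ for some $j$.

Suppose $U$ still contains at least $\epsilon T/4$ improvable indices. Then at least $\epsilon T/(4K)$ of them share the same $j$. The current list therefore has
\[
\alpha\ge\|d_j\|_Y\ge\frac{\epsilon}{4\sqrt s}\Big(\frac{\epsilon}{4K}\Big)^{1/q}=b^{7/8}.
\]
Theorem~\ref{thm:select} gives $\|u\|_Y\ge b$, so the loop continues.

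Consequently, at least $\epsilon T/4$ indices are deleted before the loop ends. For each of them, the pursuit step reduces $\|r_i\|^2$ by at least $b^2/4$. No other residual grows, so the mean squared error falls by at least $\epsilon b^2/16$.

The error starts at a value at most $1$ and never increases. Its excess therefore cannot remain above $\epsilon$ after $L$ levels.
\end{proof}

\section{A Barrier for Subquadratic Dictionaries}
\label{sec:lower}
We hide one planted biclique among $K-1$ others that the reduction generates itself (Section~\ref{sec:data}). We show that every small accurate dictionary carries information about a constant fraction of them (Section~\ref{sec:atoms}). The learner cannot tell which one came from the input, and this yields a test (Section~\ref{sec:test}).

\subsection{Construction of the Training Data}
\label{sec:data}
Fix $0<\gamma<1$ and put $\eta=\gamma/20$. The dimension is $M=m$, and all limits are taken as $m\to\infty$. Set
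\begin{gather*}
k=\lfloor m^{1/2-\eta}\rfloor,\quad s=\lfloor m^{1/2+2\eta}\rfloor,\quad K=\lfloor m^{4/\eta}\rfloor,\\
T=\lfloor K^{2-\eta}\rfloor,\quad \ell=\lfloor sT/(2K)\rfloor,\quad \sigma=K\ell/T .
\end{gather*}
For large $m$ we have $m^2\le\ell\le K^{1-3\eta/4}$. Hence $(m,T,k,\ell)$ is in the range of Hypothesis~\ref{hyp}. We also have $\sigma\le s/2$ and
\begin{gather}
k\sigma\sim m^{1+\eta}/2,\qquad s^{2-\gamma}\le m^{1-6\eta},\label{eq:sizes}\\
K^{2-\gamma}m\log m+K\log T=o(T).\label{eq:count}
\end{gather}

Let $p_0(x)=e^{-|x|}/2$ be the Laplace density, and let $p_1(x)=p_0(x-1/2)$. Then $p_1\le2p_0$. In the input matrix, independently replace each $1$ by a draw from $p_1$ and each $0$ by a draw from $2p_0-p_1$. A uniform bit is thereby mapped to a draw from $p_0$. Next, multiply the rows and columns by independent uniform signs, and call the result $X$.

In the null case $X=N$, a matrix of independent Laplace variables. In the planted case
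\[
X=N+\tfrac12u_1\xi_1^\top .
\]
Here $u_1\in\{0,\pm1\}^m$ is uniform among vectors with $k$ nonzero entries, and $\xi_1\in\{0,\pm1\}^T$ is uniform among vectors with $\ell$ nonzero entries. By the symmetry of $p_0$, the variables $N,u_1,\xi_1$ are independent.

Generate further independent pairs $(u_j,\xi_j)$, $2\le j\le K$, with the same distribution. Let $y_i$ be the projection onto the unit ball of column $i$ of
\[
\frac{1}{\sqrt{k\sigma}}\Big(2X+\sum_{j=2}^Ku_j\xi_j^\top\Big).
\]
In the planted case, the signal part of this column is
\[
x_i=\frac1{\sqrt{k\sigma}}\sum_{j=1}^K\xi_j(i)u_j .
\]
Let $c_i$ be the number of nonzero terms in this sum.

\begin{lemma}
\label{lem:regular}
In the planted case, with probability $1-o(1)$, all but $o(T)$ columns satisfy
\begin{equation}
c_i/\sigma=1+o(1),\quad\|x_i\|=1+o(1),\quad\|y_i-x_i\|=o(1).
\label{eq:regular}
\end{equation}
On this event, the $K$ atoms $u_j/\sqrt k$ admit norm-bounded $s$-sparse codes with mean squared error $o(1)$.
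\end{lemma}
\begin{proof}
The variable $c_i$ is binomial with mean $\sigma\to\infty$. For $j\ne j'$ we have $\E\ip{u_j}{u_{j'}}^2=k^2/m$. Expanding the square and using the independent signs gives
\[
\E\big(\|x_i\|^2-c_i/\sigma\big)^2\le2/m .
\]
The noise in column $i$ has expected squared norm $8m/(k\sigma)=o(1)$. Hence (\ref{eq:regular}) holds for each column with probability $1-o(1)$. Markov's inequality bounds the number of exceptions.

For a column satisfying (\ref{eq:regular}), use the code $(\xi_j(i)/\sqrt\sigma)_j$, rescaled by a factor $1+o(1)$ to have norm $\|y_i\|$. It has $c_i\le s$ nonzero entries. Use the zero code for the other columns.
\end{proof}

\subsection{Atoms of an Accurate Dictionary}
\label{sec:atoms}
Let $\mathcal N$ be the set of vectors in the unit ball whose coordinates are multiples of $m^{-2}$. Then $\log|\mathcal N|=O(m\log m)$. For a set $\Psi\subseteq\mathcal N$, define $\Err$ as in (\ref{eq:err}) and put
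\[
J(\Psi)=\{j:\ |\ip{\phi}{u_j}|>m^\eta\text{ for some }\phi\in\Psi\}.
\]

\begin{lemma}
\label{lem:discover}
In the planted case, with probability $1-o(1)$, every $\Psi\subseteq\mathcal N$ with $|\Psi|\le K^{2-\gamma}$ and $\Err(\Psi,s^{2-\gamma})\le0.55$ satisfies $|J(\Psi)|>10^{-4}K$.
\end{lemma}
\begin{proof}
The matrix $K^{-1}\sum_ju_ju_j^\top$ has mean $(k/m)I$. Its expected squared Frobenius distance from the mean is at most $k^2/K=o(k^2/m^2)$. So with probability $1-o(1)$, its operator norm is at most $2k/m$. Condition on vectors $u_j$ with this property.

Fix $\Psi$ of the permitted size such that $J=J(\Psi)$ has at most $10^{-4}K$ elements. Let $x_i'$ be the part of the sum defining $x_i$ that comes from $j\notin J$. Call column $i$ \emph{bad} if
\[
\|x_i-x_i'\|>0.1\quad\text{or}\quad\max_{\phi\in\Psi}|\ip{\phi}{x_i'}|>\frac{m^{2\eta}}{\sqrt{k\sigma}} .
\]

First suppose that all the $\xi_j(i)$ are independent and symmetric, each being nonzero with probability $\ell/T=\sigma/K$. Then $\E\|x_i-x_i'\|^2=|J|/K$, so the first condition has probability at most $0.01$.

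For $\phi\in\Psi$, the terms of $\sum_{j\notin J}\xi_j(i)\ip{\phi}{u_j}$ are centered and bounded by $m^\eta$. Their total variance is at most $2\sigma k/m\le m^\eta$. By Bernstein's inequality, the sum exceeds $m^{2\eta}$ in absolute value with probability at most $2e^{-m^\eta/3}$. Since $|\Psi|$ is polynomial in $m$, a column is bad with probability at most $0.02$ for large $m$. The columns are independent in this model. By Hoeffding's inequality, more than $T/10$ of them are bad with probability at most $e^{-T/100}$.

The actual distribution is obtained by conditioning every $\xi_j$ to have exactly $\ell$ nonzero entries. The value $\ell$ is a mode of the binomial distribution involved, so this event has probability at least $(T+1)^{-K}$. There are $\exp(O(K^{2-\gamma}m\log m))$ choices of $\Psi$. By (\ref{eq:count}) and a union bound, with probability $1-o(1)$ every $\Psi$ under consideration has at most $T/10$ bad columns.

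Now take a column that is not bad and satisfies (\ref{eq:regular}). Then $\|x_i'\|\ge0.9-o(1)$ and $\|y_i-x_i'\|\le0.1+o(1)$. By (\ref{eq:sizes}), every code with $\|a\|_1^2\le s^{2-\gamma}$ has
\[
|\ip{\Psi a}{x_i'}|\le m^{1/2-3\eta}\,\frac{m^{2\eta}}{\sqrt{k\sigma}}=o(1).
\]
It follows that $\|x_i'-\Psi a\|\ge0.9-o(1)$, and hence $\|y_i-\Psi a\|\ge0.8-o(1)$. By Lemma~\ref{lem:regular}, this holds for a fraction at least $0.9-o(1)$ of the columns. Thus $\Err(\Psi,s^{2-\gamma})\ge0.576-o(1)>0.55$.
\end{proof}

\subsection{Hardness of Learning}
\label{sec:test}

\begin{theorem}
\label{thm:lower}
Assume Hypothesis~\ref{hyp}. Fix $0<\gamma<1$ and $\epsilon>0$, and put $\theta=\gamma/80$. Consider inputs consisting of integers $K,s$ with $K^{\theta/2}\le s\le K^\theta$, and training vectors in the unit ball. Suppose it is promised that some dictionary of $K$ atoms has mean squared error at most $\epsilon$ with norm-bounded $s$-sparse codes.

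Then no randomized polynomial-time algorithm returns, with probability at least $1/2$ on every such input, a dictionary $\Psi$ with at most $K^{2-\gamma}$ atoms and
\[
\Err(\Psi,s^{2-\gamma})\le1/2 .
\]
\end{theorem}
\begin{proof}
Suppose such an algorithm exists. Run it on the data of Section~\ref{sec:data}, whose parameters lie in the stated range for large $m$. If it does not return a dictionary of the permitted size within its time bound, take the dictionary to be empty. Round the coordinates of its atoms toward zero to obtain $\Psi\subseteq\mathcal N$. Each feasible reconstruction moves by at most $1/m$, so the error increases by $o(1)$.

The test accepts if some $\phi\in\Psi$ satisfies $|\ip{\phi}{X_i}|>m^\eta/4$ for at least $\ell/2$ columns $X_i$ of $X$.

We first control the noise. For fixed $\phi\in\mathcal N$ and a column $N_i$,
\[
\E e^{\ip{\phi}{N_i}/2}=\prod_a(1-\phi_a^2/4)^{-1}\le4/3 .
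\]
So $|\ip{\phi}{N_i}|>m^\eta/4$ has probability at most $3e^{-m^\eta/8}$. The probability that this occurs in at least $\ell/2$ columns, for some $\phi\in\mathcal N$, is at most
\[
|\mathcal N|\,\big(3Te^{-m^\eta/8}\big)^{\ell/2}=o(1),
\]
because $\ell\ge m^2$. Call this exceptional event $F$. In the null case $X=N$, so the test accepts only on $F$.

In the planted case, Lemma~\ref{lem:regular} shows that the promise holds with probability $1-o(1)$. Lemma~\ref{lem:discover} then gives
\[
\E|J(\Psi)|\ge(1/2-o(1))\,10^{-4}K .
\]
The pairs $(u_j,\xi_j)$ are independent and identically distributed, and the learner's input is a symmetric function of them. Therefore $\Pr(1\in J(\Psi))=\E|J(\Psi)|/K$.

If $1\in J(\Psi)$, some $\phi\in\Psi$ has $\frac12|\ip{\phi}{u_1}|>m^\eta/2$. Outside $F$, more than half of the $\ell$ planted columns have $|\ip{\phi}{N_i}|\le m^\eta/4$. Each of these has $|\ip{\phi}{X_i}|>m^\eta/4$, so the test accepts.

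The two acceptance probabilities thus differ by at least $5\cdot10^{-5}-o(1)$. This contradicts Hypothesis~\ref{hyp}.
\end{proof}

The theorem places no restriction on how the dictionary is learned or how the codes are found. It covers every multilevel dictionary with at most $s^{2-\gamma}$ levels and $K^{2-\gamma}$ atoms in total, when it is used with the pursuit of \cite{TRS} or with the one above. On the same inputs, exact clustering steps would succeed with $O(s)$ levels and $O(Ks)$ atoms. The theorem does not cover sparse codes whose coefficients may be arbitrarily large.

\section{Conclusions}
The depth of an efficiently learned multilevel dictionary depends on its width. Consider fixed accuracy, norm-bounded codes, and $s$ a small power of $K$. Exact K-hyperline clustering needs $O(s)$ levels. Under the bipartite planted clique hypothesis, a polynomial-time learner with $K^{2-\gamma}$ atoms cannot guarantee $s^{2-\gamma}$ levels. With a larger polynomial number of atoms, $O(s^{8/7+\delta})$ levels suffice unconditionally.

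The running time of \textsc{Select} has degree of order $q^q$, so the algorithm is not practical and no simulations are reported. We also make no claim that its atoms are stable under resampling. The main question left open is whether polynomial time and polynomial width allow $s^{1+\delta}$ levels. A second question is whether the factor $K^{16/(7q)}$ can be removed.

\begin{thebibliography}{99}
\bibitem{OF} B. A. Olshausen and D. J. Field, ``Sparse coding with an overcomplete basis set: A strategy employed by V1?'' \emph{Vision Research}, vol. 37, 1997.
\bibitem{KSVD} M. Aharon, M. Elad, and A. Bruckstein, ``K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation,'' \emph{IEEE Trans. Signal Process.}, vol. 54, 2006.
\bibitem{TRS} J. J. Thiagarajan, K. Natesan Ramamurthy, and A. Spanias, ``Learning stable multilevel dictionaries for sparse representations,'' arXiv:1303.0448, 2013.
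\bibitem{He} Z. He, A. Cichocki, Y. Li, S. Xie, and S. Sanei, ``K-hyperline clustering learning for sparse component analysis,'' \emph{Signal Processing}, vol. 89, 2009.
\bibitem{Till} A. M. Tillmann, ``On the computational intractability of exact and approximate dictionary learning,'' \emph{IEEE Signal Process. Lett.}, vol. 22, 2015.
\bibitem{SWW} D. A. Spielman, H. Wang, and J. Wright, ``Exact recovery of sparsely-used dictionaries,'' in \emph{Proc. COLT}, 2012.
\bibitem{AGM} S. Arora, R. Ge, and A. Moitra, ``New algorithms for learning incoherent and overcomplete dictionaries,'' in \emph{Proc. COLT}, 2014.
\bibitem{BKS} B. Barak, J. A. Kelner, and D. Steurer, ``Dictionary learning and tensor decomposition via the sum-of-squares method,'' in \emph{Proc. STOC}, 2015.
\bibitem{HM} E. Hazan and T. Ma, ``A non-generative framework and convex relaxations for unsupervised learning,'' in \emph{Proc. NIPS}, 2016.
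\bibitem{BT} A. Bhaskara and W. M. Tai, ``Approximate guarantees for dictionary learning,'' in \emph{Proc. COLT}, 2019, arXiv:1905.12091.
\bibitem{BBH} B. Barak, F. G. S. L. Brand\~ao, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, ``Hypercontractivity, sum-of-squares proofs, and their applications,'' in \emph{Proc. STOC}, 2012.
\bibitem{HT} S. B. Hopkins and S. Tiegel, ``Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications,'' preprint, 2026. (Cited from memory, for comparison only.)
\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, ``Approximation and learning by greedy algorithms,'' \emph{Ann. Statist.}, vol. 36, 2008.
\bibitem{Beck} W. Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol. 102, 1975.
\bibitem{Gow} W. T. Gowers, ``Hypergraph regularity and the multidimensional Szemer\'edi theorem,'' \emph{Ann. of Math.}, vol. 166, 2007.
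\bibitem{Hat} H. Hatami, ``Graph norms and Sidorenko's conjecture,'' \emph{Israel J. Math.}, vol. 175, 2010.
\bibitem{CL} D. Conlon and J. Lee, ``Finite reflection groups and graph norms,'' \emph{Adv. Math.}, vol. 315, 2017.
\bibitem{BR} Q. Berthet and P. Rigollet, ``Complexity theoretic lower bounds for sparse principal component detection,'' in \emph{Proc. COLT}, 2013.
\bibitem{MW} Z. Ma and Y. Wu, ``Computational barriers in minimax submatrix detection,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{BBHu} M. Brennan, G. Bresler, and W. Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' in \emph{Proc. COLT}, 2018.
\bibitem{Fin} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, 1992.
\bibitem{BB} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Proc. COLT}, 2020.
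\end{thebibliography}
\end{document}
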